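\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{On the Pieces of the Scaled Largest Eigenvalue Distribution in Non-Integer Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The density of the scaled largest eigenvalue of a complex Wishart matrix is a sum of polynomial pieces, one for each knot. We ask what becomes of these pieces when the matrix dimensions are arbitrary complex numbers and the Dyson index is $2\kappa$. The polynomials turn into infinite series. For $0<\kappa\le1$ we prove that each series converges up to the neighbouring knots and continues to a doubly cut plane. For $0<\kappa<1$ we prove that its singular part at a neighbouring knot is the neighbouring piece, multiplied by an explicit constant. The series are the Borel transforms of the rank-one irregular Virasoro conformal blocks. We thus obtain the first Stokes constants and the large-order expansion of these blocks for every real central charge $c<1$ and all complex weights. The proofs use the independence of the trace and the normalized spectrum, which survives in non-integer dimensions.
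\end{abstract}

\section{Introduction}

The Scaled Largest Eigenvalue (SLE) of a Wishart matrix is a standard statistic for detecting a signal in noise of unknown power. Wei, Tirkkonen, Dharmawansa and McKay~\cite{Wei} found its exact density for complex $K\times N$ data. Their formula has one polynomial piece for each knot $K/i$. The $i$th piece is built from a row of coefficients $c_{i,j}$, and the formula shows no link between different rows.

When a row is normalized and read from its top end, its entries are polynomials in $K$, $N$ and $i$. The row therefore makes sense for any complex values of these parameters, although in general it no longer terminates. Does the sum in~\cite{Wei} still converge, and what limits its convergence? We show that it converges up to the neighbouring knots for every Dyson index in $(0,2]$. For indices in $(0,2)$, we show that the only possible obstruction there is the neighbouring piece. One row then determines the next whenever an explicit constant is nonzero.

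Section~\ref{sec:def} gives the definitions, reviews earlier work and states the results. Section~\ref{sec:main} contains the derivations. Section~\ref{sec:num} checks the formulas on examples, and Section~\ref{sec:conc} concludes.

\section{Definitions, Prior Results and Contributions}\label{sec:def}

\subsection{Definitions}

Let $\kappa>0$, let $K$ be a positive integer and let $N>K-1$. Put $a=\kappa(N-K+1)-1$. The Laguerre ensemble $\lambda_1>\dots>\lambda_K>0$ has density
\begin{equation}\label{eq:ens}
\frac1{Z_{K,N}}\prod_b\lambda_b^{a}\e^{-\lambda_b}\prod_{b<b'}(\lambda_b-\lambda_{b'})^{2\kappa},\qquad
Z_{K,N}=\prod_{b=0}^{K-1}\frac{\Gamma(\kappa(K-b))\Gamma(\kappa(N-b))}{\Gamma(\kappa)}.
\end{equation}
Complex Wishart matrices have $\kappa=1$ and real ones have $\kappa=1/2$. The SLE is $X=K\lambda_1/\sum_b\lambda_b$. By homogeneity, the trace is Gamma distributed with shape $\kappa KN$ and is independent of the normalized spectrum.

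Let $\PP=\CC[p_1,p_2,\dots]$, where $p_r$ is the $r$th power sum and has degree $r$. Let $\ell_{K,N}(f)$ be the mean of $f\in\PP$ under~\eqref{eq:ens}. Integration by parts along $\sum_b\lambda_b^{q+1}\partial_{\lambda_b}$ gives $\ell_{K,N}(\LL_qf)=0$ for $q\ge0$, where
\begin{equation}\label{eq:loop}
\begin{aligned}
\LL_0&=\sum_rrp_r\partial_{p_r}+\kappa KN-p_1,\\
\LL_q&=\sum_rrp_{q+r}\partial_{p_r}+\kappa\sum_{r=1}^{q-1}p_rp_{q-r}+\big(\kappa(K+N)+(1-\kappa)q\big)p_q-p_{q+1},\quad q\ge1.
\end{aligned}
\end{equation}
By induction on the degree, these equations determine a linear functional from its value at $1$. They also show that $\ell_{K,N}(f)$ is a polynomial in $(\kappa,K,N)$. This defines $\ell_{K,N}$ for all complex dimensions, and the equations remain valid.

For $\kk=(k_1,n_1;k_2,n_2)\in\CC^4$ and $s=1,2$, write
\[
\ell_s=\ell_{k_s,n_s},\qquad M_s=\kappa k_sn_s,\qquad A_s=\kappa(k_s+n_s+1)-1,\qquad a_s=A_s-2\kappa k_s.
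\]
For two sets of variables $u$ and $v$, let
\begin{equation}\label{eq:G}
G(u,v)=\prod_b(1+u_b)^{A_2}\prod_{b'}(1-v_{b'})^{A_1}\prod_{b,b'}\left(\frac{1+u_b-v_{b'}}{(1+u_b)(1-v_{b'})}\right)^{2\kappa}.
\end{equation}
We regard $G$ as a series in the power sums of $u$ and $v$, with part $G_j$ of total degree $j$. The \emph{row} and the \emph{piece} attached to $\kk$ are
\begin{equation}\label{eq:def}
B_j(\kk)=(\ell_1\otimes\ell_2)(G_j),\qquad
\Phi_\mu(\xi;\kk)=\sum_{j\ge0}\frac{B_j(\kk)}{\Gamma(\mu+j)}\,\xi^j .
\end{equation}
Each $B_j$ is a polynomial in $(\kappa,\kk)$. For instance, $B_0=1$ and $B_1=A_2M_1-A_1M_2$. The piece is a Borel transform of $\sum_jB_jz^j$. With $\tilde\kk=(k_2,n_2;k_1,n_1)$, definition~\eqref{eq:G} gives
\begin{equation}\label{eq:refl}
B_j(\tilde\kk)=(-1)^jB_j(\kk).
\end{equation}

The next statement explains the names. We write $\imath=\sqrt{-1}$ and $Z_{0,n}=1$, and we set
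\begin{gather*}
\kk_i=(i-1,\,i+1/\kappa;\,K-i,\,N-i),\qquad
\mu_i=(i-1)(\kappa i+1)+\kappa(K-i)(N-i),\\
c_i=(-1)^{i-1}\e^{-\imath\pi\kappa i(i-1)}\,Z_{i-1,i+1/\kappa}\,Z_{K-i,N-i}/Z_{K,N}.
\end{gather*}

\begin{proposition}\label{prop:sle}
Let $0<\kappa\le1$, let $K\ge2$ be an integer and let $a\ge0$. With $\xi_i=K/x-i$, the SLE has density
\begin{equation}\label{eq:sle}
f_X(x)=\frac{\Gamma(\kappa KN)}{K^{\kappa KN-1}}\,x^{\kappa KN-2}\sum_{1\le i<K/x}c_i\,\xi_i^{\mu_i-1}\,\Phi_{\mu_i}(\xi_i+\imath0;\kk_i),\qquad1<x<K.
\end{equation}
For $\kappa=1$ and integer $N$ this is the formula of~\cite{Wei}, with $c_{i,\,i(N+K-2i)-j}=c_iB_j(\kk_i)$.
\end{proposition}

The knots adjacent to $K/i$ lie at $\xi_i=\pm1$. For general $\kk$ the row has a second meaning.

\begin{proposition}\label{prop:cft}
Let $c=1-6(1-\kappa)^2/\kappa$ and $\Delta_s=a_s(a_s+2-2\kappa)/(4\kappa)$. Let $V(z)$ be the irregular Virasoro vertex operator~\cite{Nag15} of weight $\Delta_1$ from the rank-one module with $\Lambda=(-\frac{A_1+A_2}{2\kappa},\frac1{4\kappa})$ to the one with $\Lambda'=(-\frac{A_2}{2\kappa},\frac1{4\kappa})$. Then
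\begin{equation}\label{eq:cft}
\langle\Delta_2|V(z)|\Lambda\rangle=z^{-A_1A_2/(2\kappa)-2\Delta_1}\,\e^{-A_1/(2\kappa z)}\sum_{j\ge0}B_j(\kk)z^j .
\end{equation}
\end{proposition}

The numbers $A_1,A_2,\Delta_1,\Delta_2$ can be prescribed freely. Up to a rescaling of $z$, the range $0<\kappa\le1$ therefore gives every such three-point block with real central charge $c\le1$.

\subsection{Prior Results}

Davis~\cite{Davis} related the law of $X$ to that of $\lambda_1$ by a Laplace transform. An algorithm for the $c_{i,j}$ is given in~\cite{Dighe}, and closed forms for small $K$ in~\cite{Wei}. Forrester and Kumar~\cite{FK} developed recursions that also cover real data and fixed trace. For integer $K$ one has finite-dimensional integrals and linear differential systems of finite order, and Proposition~\ref{prop:sle} is an elementary statement of that kind. These tools are not available in generic dimensions.

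The block~\eqref{eq:cft} was introduced by Nagoya~\cite{Nag15} as a formal series. A combinatorial formula for its coefficients was conjectured in~\cite{Nag16} and is the subject of~\cite{Nag26}. Lisovyy, Nagoya and Roussillon~\cite{LNR} obtained the block as a confluent limit and recorded its symmetries. Nagoya and Nakagawa~\cite{NN} proved its relation to Painlev\'e~V at $c=1$, and Proposition~\ref{prop:cft} is a translation of their integral representation. In the physics literature, Borel singularities governed by a shifted copy of the same series are predicted for topological strings~\cite{IM} and for their refinement~\cite{AMP}, which corresponds to $c\ne1$. We know of no earlier proof of the position or the form of these singularities for the generic block with $c<1$.

\subsection{Contributions}

Let $\Omega=\CC\setminus\big((-\infty,-1]\cup[1,\infty)\big)$.

\begin{theorem}\label{thm:1}
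Let $0<\kappa\le1$. For all $(\kk,\mu)\in\CC^5$, the series $\Phi_\mu(\xi;\kk)$ converges for $|\xi|<1$. It extends to a holomorphic function on $\Omega\times\CC^5$.
\end{theorem}

Put $\kk^+=(k_1+1,n_1+1;k_2-1,n_2-1)$ and
\begin{gather*}
(w_1,w_2,w_3,w_4)=\big(\kappa k_2,\ \kappa n_2,\ 1-\kappa(n_1+1),\ 1-\kappa(k_1+1)\big),\\
\gamma=\gamma(\kk)=\sum_sw_s-2=A_2-A_1-2\kappa,\qquad
S(\kk)=\frac{\pi}{\sin\pi\kappa}\prod_{s=1}^4\frac1{\Gamma(w_s)}.
\end{gather*}

\begin{theorem}\label{thm:2}
Let $0<\kappa<1$. There is a $\delta>0$, depending only on $\kappa$, such that for all $(\kk,\mu)\in\CC^5$ with $\mu-\gamma\notin\mathbb Z$,
\begin{equation}\label{eq:main}
\xi^{\mu-1}\Phi_\mu(\xi;\kk)-\frac{\pi S(\kk)}{\sin\pi(\mu-\gamma)}\,(1-\xi)^{\mu-\gamma-1}\,\Phi_{\mu-\gamma}(\xi-1;\kk^+)
\end{equation}
extends holomorphically to the disc $|\xi-1|<\delta$.
\end{theorem}

Note that $\kk_i^+=\kk_{i+1}$ and $\mu_i-\gamma(\kk_i)=\mu_{i+1}$. The singular part of the $i$th piece at $\xi_i=1$ is thus a multiple of the $(i+1)$st piece. By~\eqref{eq:refl}, the theorem also describes the point $\xi=-1$.

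\begin{corollary}\label{cor}
Let $0<\kappa<1$ and $\kk\in\CC^4$. Fix $H\ge1$ and put $\Sigma_j(\kk)=S(\kk)\sum_{h=0}^{H-1}B_h(\kk^+)\,\Gamma(j+\gamma(\kk)-h)$. As $j\to\infty$,
\begin{equation}\label{eq:large}
B_j(\kk)=\Sigma_j(\kk)+(-1)^j\Sigma_j(\tilde\kk)+O\big(|\Gamma(j+\gamma(\kk)-H)|+|\Gamma(j+\gamma(\tilde\kk)-H)|\big).
\end{equation}
If $S(\kk)\neq0$ or $S(\tilde\kk)\ne0$, then $\Phi_\mu$ has radius of convergence exactly $1$, and the series~\eqref{eq:cft} diverges for every $z\ne0$.
\end{corollary}

\section{The Continued Pieces}\label{sec:main}

\subsection{Integer Dimensions}

We first derive Proposition~\ref{prop:sle}. Put $M=\kappa KN$. Setting $\lambda_1=y$ and $\lambda_b=yt_b$ in~\eqref{eq:ens} gives
\[
f_{\lambda_1}(y)=\frac{y^{M-1}\e^{-y}}{Z_{K,N}}\int_{1>t_2>\dots>t_K>0}\prod_bt_b^a(1-t_b)^{2\kappa}\e^{-yt_b}\prod_{b<b'}(t_b-t_{b'})^{2\kappa}\,\dd t .
\]
Fix $0<\phi<\pi/2$. Deform $[0,1]$ into a simple path that leaves $0$ in the direction $\e^{\imath\phi}$ and returns to $1$ along a parallel ray, keeping the points ordered along the path. The integral is unchanged, since the boundary faces stay in the hyperplanes $t_b=0$, $t_b=1$ and $t_b=t_{b'}$. Now send the turning part of the path to infinity.

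In the $i$th resulting term, $K-i$ points have the form $v_b$ on the first ray and $i-1$ have the form $1+u_b$ on the second. The second ray is traversed in the direction $\phi-\pi$, which produces the factor $(-1)^{i-1}\e^{-\imath\pi\kappa i(i-1)}$. The integrand is a product of two Laguerre weights and
\[
\prod(1+u_b)^a\prod(1-v_{b'})^{2\kappa}\prod(1+u_b-v_{b'})^{2\kappa},
\]
which is $G(u,v)$ at $\kk_i$. Separate the total $\xi=\sum u_b+\sum v_{b'}$ from the normalized points. Since $M_1+M_2=\mu_i$, we obtain
\[
f_{\lambda_1}(y)=y^{M-1}\sum_{i=1}^Kc_i\e^{-iy}\int_0^{\infty\e^{\imath\phi}}\e^{-y\xi}\xi^{\mu_i-1}\Phi_{\mu_i}(\xi;\kk_i)\,\dd\xi .
\]
Here $\Gamma(\mu_i)\Phi_{\mu_i}(\xi)$ is the mean of $G(\xi u,\xi v)$ over the normalized points. As $a\ge0$, this mean is continuous up to the real axis and grows polynomially, so we may let $\phi\downarrow0$.

On the other hand, independence of the trace gives $f_{\lambda_1}(y)=y^{M-1}E[(K/X)^M\e^{-yK/X}]/\Gamma(M)$. Uniqueness of Laplace transforms yields~\eqref{eq:sle}. For $\kappa=1$ and integer $N$ the rows terminate, and termwise integration identifies the $c_{i,j}$.

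\subsection{Convergence and Continuation}\label{sec:cont}

Let $0<\kappa\le1$, and let $C\ge2$ bound $|A_s|$, $|M_s|$ and $|\kappa(k_s+n_s)|$ for $s=1,2$. Equations~\eqref{eq:loop} express the mean of a monomial of degree $d+1$ through means of monomials of degree $d$. The absolute values of the coefficients add up to at most $d+C$, because $(d-q)+\kappa(q-1)+(1-\kappa)q\le d$. Hence $|\ell_s(f)|\le(C)_d$ for every monomial $f$ of degree $d$, where $(C)_d$ is the rising factorial.

In $\log G$, replace each coefficient by its absolute value, $p_r(u)$ by $x^r$ and $p_r(v)$ by $y^r$. The result is dominated termwise by $-C\log(1-x-y)$. Therefore
\[
|B_j|\le\sum_{r+s=j}\frac{(C)_j}{r!\,s!}(C)_r(C)_s=\frac{(C)_j(2C)_j}{j!},
\]
and $\Phi$ is holomorphic on $\{|\xi|<1\}\times\CC^5$.

To go beyond the disc we use a probability model for the dimensions $k\notin\mathbb R$, $n=\bar k$. The Thoma simplex consists of the pairs $\omega=(\alpha,\beta)$ of nonincreasing nonnegative sequences with $\sum\alpha_b+\sum\beta_b\le1$, with the product topology. Define
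\[
m_\omega=\sum_b\alpha_b\delta_{\alpha_b}+\sum_b\beta_b\delta_{-\kappa\beta_b}+\Big(1-\sum_b\alpha_b-\sum_b\beta_b\Big)\delta_0,\qquad
p_r(\omega)=\int t^{r-1}\,\dd m_\omega(t).
\]
Then $m_\omega$ is a probability measure on $[-\kappa,1]$, and each $p_r$ is continuous in $\omega$.

For a box in row $r$ and column $s$ of a partition $\sigma$, put $\mathrm{ct}=(s-1)-\kappa(r-1)$. With products over the boxes, let
\[
(z)_\sigma=\prod(z+\mathrm{ct}),\qquad H_\sigma=\prod(\mathrm{arm}+\kappa\,\mathrm{leg}+1),\qquad H'_\sigma=\prod(\mathrm{arm}+\kappa\,\mathrm{leg}+\kappa).
\]
We use the following facts on $z$-measures~\cite{Kerov,KOO}, collected in~\cite[Sec.~1]{BO}. With $M=\kappa kn>0$, the weights
\begin{equation}\label{eq:z}
\mathsf P^{(d)}_{k,n}(\sigma)=\frac{d!\,(\kappa k)_\sigma(\kappa n)_\sigma}{(M)_dH_\sigma H'_\sigma}
\end{equation}
form a probability distribution on the partitions of $d$. Let $\omega_\sigma$ be the modified Frobenius coordinates of $\sigma$ divided by $d$. As $d\to\infty$, the law of $\omega_\sigma$ converges weakly to a law $\mathsf P_{k,n}$ on the Thoma simplex. Under this law the Jack function $P_\sigma$ has mean $(\kappa k)_\sigma(\kappa n)_\sigma/((M)_{|\sigma|}H'_\sigma)$.

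The Laguerre case of Kadell's integral~\cite{Kadell} states that $\ell_{K,N}(P_\sigma)=(\kappa K)_\sigma(\kappa N)_\sigma/H'_\sigma$. Both sides are polynomials in $K$ and $N$. Hence $\ell_{k,n}(f)=(M)_dE[f(\omega)]$ for homogeneous $f$ of degree $d$. This is the moment factorization used in~\cite{Wei}, now in non-integer dimensions.

Call $(\kk,\mu)$ \emph{admissible} if $k_s\notin\mathbb R$ and $n_s=\bar k_s$ for $s=1,2$, $\mu>M_1+M_2$, and $\mu-\gamma\notin\mathbb Z$. Admissible points form an open subset of a real form of $\CC^5$, so this set is not pluripolar. For such a point take, independently, $\omega_s\sim\mathsf P_{k_s,n_s}$ and
\[
(R_0,R_1,R_2)\sim\mathrm{Dirichlet}(\mu-M_1-M_2,\,M_1,\,M_2).
\]
Set $u=R_1\omega_1$ and $v=R_2\omega_2$. Here $t\omega$ has power sums $t^rp_r(\omega)$, and below $\{y\}\cup\omega$ has power sums $y^r+p_r(\omega)$. The Dirichlet moments give
\begin{equation}\label{eq:mom}
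(\ell_1\otimes\ell_2)(F)=(\mu)_d\,E[F(u,v)]
\end{equation}
for $F$ homogeneous of total degree $d$.

We have $p_r(u)=\int s^{r-1}\dd m_u(s)$ for a measure $m_u$ of mass $R_1$ on $[-\kappa R_1,R_1]$, and likewise for $v$. Thus
\begin{multline}\label{eq:logG}
\log G(\xi u,\xi v)=A_2\int\frac{\log(1+\xi s)}s\,\dd m_u(s)+A_1\int\frac{\log(1-\xi t)}t\,\dd m_v(t)\\
+2\kappa\iint\frac{\log(1+\xi s-\xi t)-\log(1+\xi s)-\log(1-\xi t)}{st}\,\dd m_u(s)\,\dd m_v(t).
\end{multline}
On the supports, $|s|+|t|\le1$. Each integrand is an average of a first or mixed second derivative of $\log(1+\xi s-\xi t)$ over points of this region. So~\eqref{eq:logG} is holomorphic in $\xi\in\Omega$ and is bounded on compact sets, uniformly in $(u,v)$. By~\eqref{eq:mom},
\begin{equation}\label{eq:rep}
\Phi_\mu(\xi;\kk)=E[G(\xi u,\xi v)]/\Gamma(\mu).
\end{equation}
This continues $\Phi_\mu$ to $\Omega$ at admissible points. A classical argument of Hartogs type removes the restriction on the parameters.

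\begin{lemma}\label{lem:ext}
Let $U\subset U'\subsetneq\CC$ be domains, with $U'$ simply connected. Let $F$ be holomorphic on $U\times\CC^5$. If $F(\cdot\,;\kk,\mu)$ extends holomorphically to $U'$ at every admissible point, then $F$ extends holomorphically to $U'\times\CC^5$.
\end{lemma}

\begin{proof}
After a conformal map, $U'$ is the unit disc and $U\supset\{|\xi|\le r\}$ for some $r>0$. Write $F=\sum_jf_j\xi^j$ with $f_j$ entire. The plurisubharmonic functions $j^{-1}\log|f_j|$ are locally uniformly bounded above, and their upper limit $\varphi$ is at most $-\log r$. Its upper regularization $\varphi^*$ is plurisubharmonic and bounded above on $\CC^5$, hence constant (possibly $-\infty$).

By the Bedford--Taylor theorem, $\varphi=\varphi^*$ outside a pluripolar set~\cite[Sec.~4.7]{Klimek}. Since $\varphi\le0$ at admissible points, we get $\varphi\le\varphi^*\le0$ everywhere. Hartogs' lemma now gives locally uniform convergence for $|\xi|<1$.
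\end{proof}

Taking $U=\{|\xi|<1\}$ and $U'=\Omega$ proves Theorem~\ref{thm:1}.

\subsection{The Largest Coordinate}

The singularity at $\xi=1$ comes from configurations in which one point of $v$ carries almost all the mass. We need the law of that point. Put
\[
\Pi(v)=\prod_b(1-v_b)^{2\kappa}=\exp\Big(-2\kappa\sum_rp_r(v)/r\Big),\qquad
C_{k,n}=\frac{\Gamma(\kappa)}{\Gamma(\kappa k)\Gamma(\kappa n)}.
\]
For integer $\kappa$, formulas with the same shift of parameters as in the next lemma appear in~\cite{BO}.

\begin{lemma}\label{lem:row}
Let $0<\kappa\le1$, $k\notin\mathbb R$ and $n=\bar k$. Put $M=\kappa kn$ and $M'=\kappa(k-1)(n-1)$. The restriction of $\mathsf P_{k,n}$ to $\{\alpha_1>1/2\}$ is the image, under $(x,\omega')\mapsto\{x\}\cup(1-x)\omega'$, of
\[
C_{k,n}\frac{\Gamma(M)}{\Gamma(M')}\,x^{M-M'-1}(1-x)^{M'-1}\,\Pi\Big(\frac{1-x}x\,\omega'\Big)\,\dd x\,\dd\mathsf P_{k-1,n-1}(\omega'),\qquad\tfrac12<x<1 .
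\]
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$. Let $\sigma$ be a partition of $d$ with first row $L\ge(\frac12+\varepsilon)d$. The remaining rows form an arbitrary partition $\tau$ of $d'=d-L$. Separating the first row in~\eqref{eq:z}, and telescoping down each column, gives
\[
\frac{\mathsf P^{(d)}_{k,n}(\sigma)}{\mathsf P^{(d')}_{k-1,n-1}(\tau)}=\frac{d!\,(M')_{d'}}{d'!\,(M)_d}\,\frac{(\kappa k)_L(\kappa n)_L}{L!\,(\kappa)_L}\;Q,\qquad
Q=\prod_{s=1,\,\kappa}\ \prod_{\text{boxes of }\tau}\Big(1+\frac{\kappa}{L-\mathrm{ct}+s-1}\Big)^{-1}.
\]
Since $L-\mathrm{ct}\ge2\varepsilon d$, we have $\log Q=-2\kappa\sum(L-\mathrm{ct})^{-1}+O(1/d)$.

A box $(r,s)$ satisfies $\min(r,s)\le\sqrt d$. Hence $\mathrm{ct}=s-r+O(\sqrt d)$ above the diagonal and $\mathrm{ct}=-\kappa(r-s)+O(\sqrt d)$ below it. Summing along the rows and columns of these two parts gives
\[
\log Q=\log\Pi\big((d'/L)\,\omega_\tau\big)+O(d^{-1/2}),
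\]
uniformly in $\tau$. In particular, $Q$ is bounded.

As $L/d\to x<1$, Stirling's formula shows that the factor before $Q$ is asymptotic to $d^{-1}C_{k,n}\Gamma(M)\Gamma(M')^{-1}x^{M-M'-1}(1-x)^{M'-1}$. This factor is also $O(d^{-M'}(d'+1)^{M'-1})$ throughout, so no mass accumulates at $x=1$. It remains to sum against a continuous function supported in $\{\alpha_1>\frac12+\varepsilon\}$ and to use the weak convergence of $\omega_\sigma$ and $\omega_\tau$.
\end{proof}

\subsection{The Singularity at the Next Knot}

Let $0<\kappa<1$ and let $(\kk,\mu)$ be admissible. A superscript $+$ refers to $\kk^+$, so that $A_1^+=A_1+2\kappa$ and $A_2^+=A_2-2\kappa$. Put
\[
\mu'=\mu-A_2^+-1,\qquad \nu=\mu'+A_1=\mu-\gamma-1\notin\mathbb Z .
\]
Let $(u',v')$ be the random pair of Section~\ref{sec:cont} for the dimensions $(k_1,n_1;k_2-1,n_2-1)$, with $\mu'$ in place of $\mu$. Write $E'$ for its mean, and let $x=R_2\alpha_1(\omega_2)$.

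Insert Lemma~\ref{lem:row} into the Dirichlet density and use $M_2-M_2^+-1=A_2^+$. On $\{x>1/2\}$ we get $u=(1-x)u'$ and $v=\{x\}\cup(1-x)v'$, with weight
\begin{equation}\label{eq:weight}
C_{k_2,n_2}\frac{\Gamma(\mu)}{\Gamma(\mu')}\,x^{A_2^+}(1-x)^{\mu'-1}\,\Pi\Big(\frac{1-x}x\,v'\Big)\,\dd x
\end{equation}
relative to the law of $(u',v')$.

Split the mean~\eqref{eq:rep} at $x=7/8$. On $\{x\le7/8\}$, each of $t$, $-s$ and $t-s$ in~\eqref{eq:logG} is at most $x+\kappa(1-x)\le1-(1-\kappa)/8$. This part is therefore holomorphic near $\xi=1$.

On the other part we move the large point from $v$ to $u$. Comparing factors in~\eqref{eq:G} gives
\begin{equation}\label{eq:move}
y^{A_2^+}\,\Pi(v/y)\,G(u,\{y\}\cup v)=(1-y)^{A_1}\,\Pi\Big(\frac u{y-1}\Big)\,G^+(\{y-1\}\cup u,\,v).
\end{equation}
Take $\xi=1-\epsilon$ with $\epsilon>0$ small, so that all factors are positive. Apply~\eqref{eq:move} with $y=\xi x$, and put $r=\xi-y$, $g=r+\epsilon$ and $\eta=r/g$. By~\eqref{eq:weight}, the contribution to $\xi^{\mu-1}\Phi_\mu(\xi)$ equals
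\begin{equation}\label{eq:local}
\frac{C_{k_2,n_2}}{\Gamma(\mu')}\int_0^{\xi/8}r^{\mu'-1}g^{A_1}\Psi(\eta,g)\,\dd r,\qquad
\Psi(\eta,g)=E'\big[\Pi(-\eta u')\,G^+(\{-g\}\cup g\eta u',\,g\eta v')\big].
\end{equation}
The factor $\Pi(-\eta u')$ is holomorphic for $\eta\notin(-\infty,-1]\cup[1/\kappa,\infty)$. The series $G^+$ converges when $|g|(1+|\eta|)<1$. Since $\kappa<1$, the function $\Psi$ is holomorphic for $|g|<1/3$ and $\eta$ in a fixed neighbourhood of $[0,1]$.

Write $\Psi=\sum_h\psi_h(\eta)g^h$. Choose $\rho>0$, depending only on $\kappa$, such that
\[
\eta^{\mu'-1}\Psi(\eta,g)=\sum_{h,l\ge0}e_{hl}\,g^h(1-\eta)^l
\]
converges absolutely for $|g|\le1/4$ and $|1-\eta|\le\rho$. Change the variable in~\eqref{eq:local} to $\eta$. Then $g=\epsilon/(1-\eta)$ and
\[
r^{\mu'-1}g^{A_1+h}\,\dd r=\epsilon^{\nu+h}\eta^{\mu'-1}(1-\eta)^{-\nu-h-1}\,\dd\eta .
\]
The upper limit becomes $1-\epsilon/g_0$, where $g_0=(1+7\epsilon)/8$.

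Split the integral at $1-\rho$ and integrate the second part termwise. The upper limit contributes $-\sum e_{hl}\epsilon^lg_0^{\nu+h-l}/(l-\nu-h)$, which is holomorphic at $\epsilon=0$. The remaining terms converge for $|\epsilon|<\rho/4$. Up to a function holomorphic in a disc $|\epsilon|<\delta(\kappa)$, we conclude that $\xi^{\mu-1}\Phi_\mu(\xi)$ equals
\begin{equation}\label{eq:sing}
C_{k_2,n_2}\sum_{h\ge0}\epsilon^{\nu+h}I_h[\psi_h],\qquad
I_h[\psi]=\frac1{\Gamma(\mu')}\ \mathrm{f.p.}\!\int_0^1\eta^{\mu'-1}(1-\eta)^{-\nu-h-1}\psi(\eta)\,\dd\eta .
\end{equation}
Here f.p.\ denotes the finite part, that is, the analytic continuation in the exponent of $1-\eta$. It is continuous under uniform convergence of $\psi$ on a complex neighbourhood of $[0,1]$.

We now evaluate these finite parts. For $f\in\PP$ define a formal Laurent series in $1/y$, and a termwise transform, by
\[
W_f(y)=\ell_1\big[\Pi(-u/y)\,f(\{-y\}\cup u)\big],\qquad
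\mathcal T[y^{-l}](t)=\frac{t^l}{\Gamma(l-A_1)} .
\]
Let $f$ and $f'$ be homogeneous, with degrees adding up to $h$, and let
\[
\psi(\eta)=E'\big[\Pi(-\eta u')\,f(\{-1\}\cup\eta u')\,f'(\eta v')\big].
\]
By~\eqref{eq:mom}, the coefficient of $\eta^{l+h}$ in $\psi$ is $\ell_2^+(f')/(\mu')_{l+h}$ times the coefficient of $y^{-l}$ in $W_f$. The Taylor series of $\psi$ converges for $|\eta|<1$. For $0<t<1$, the Beta integral therefore gives
\begin{equation}\label{eq:abel}
I_h[\psi(t\,\cdot)]=\Gamma(-\nu-h)\,t^h\,\ell_2^+(f')\,\mathcal T[W_f](t).
\end{equation}
The left side is holomorphic at $t=1$. Taking $f'=1$ shows that $\mathcal T[W_f]$ is too, so we may define $\mathcal H(f)=\mathcal T[W_f](1)$. Then
\[
I_h[\psi_h]=\Gamma(-\nu-h)\,(\mathcal H\otimes\ell_2^+)(G_h^+).
\]

We claim that $\mathcal H$ is a multiple of $\ell_1^+$. Let $\LL_q^+$ be the operators~\eqref{eq:loop} for the dimensions $(k_1+1,n_1+1)$. Then
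\begin{equation}\label{eq:total}
W_{\LL_q^+f}=(-1)^q\,(\partial_y+1+A_1/y)\big(y^{q+1}W_f\big).
\end{equation}
To see this, first let $k_1$, $a_1$ and $\kappa$ be positive integers. Adding the point $-y$ multiplies the Laguerre weight of $u$ by $\pm y^{A_1}\e^y\Pi(-u/y)$. In the integration by parts behind~\eqref{eq:loop}, integrate over $u$ only. The derivative in the added point remains, and this is~\eqref{eq:total}. Each coefficient of~\eqref{eq:total} is polynomial in $(\kappa,k_1,n_1)$, so the identity holds in general.

Directly from the definition of $\mathcal T$,
\[
\mathcal T[yW]=\big(\partial_t-(A_1+1)/t\big)\mathcal T[W],\qquad
\mathcal T[(\partial_y+1+A_1/y)W]=(1-t)\,\mathcal T[W].
\]
The first rule shows that $\mathcal T[y^{q+1}W_f]$ is holomorphic at $t=1$. The second then gives $\mathcal H(\LL_q^+f)=0$. Hence $\mathcal H=D\,\ell_1^+$, where $D=\mathcal H(1)$ depends only on $(\kappa,k_1,n_1)$. It follows that
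\[
I_h[\psi_h]=D\,\Gamma(-\nu-h)\,B_h(\kk^+)=\frac{\pi D}{\sin\pi(\mu-\gamma)}\,\frac{(-1)^hB_h(\kk^+)}{\Gamma(\mu-\gamma+h)} .
\]
Together with~\eqref{eq:sing}, this shows that~\eqref{eq:main} is holomorphic near $\xi=1$ at admissible points, with $S$ replaced by $S_0=C_{k_2,n_2}D$.

\subsection{Closed-form Constant}

We find $D$ from a hidden symmetry. For conformal blocks it is the Regge--Okamoto symmetry of~\cite{LNR}. We give a direct proof by Aomoto's method~\cite{Aomoto}.

\begin{lemma}\label{lem:sym}
Each $B_j$ is a symmetric function of $w_1,\dots,w_4$.
\end{lemma}

\begin{proof}
Invariance under $k_s\leftrightarrow n_s$ is clear from~\eqref{eq:loop}, so only $w_2\leftrightarrow w_3$ needs proof. Let $k_1,k_2,a_1,a_2,\kappa$ be positive integers and put $d=k_1+k_2$. Let $\langle\cdot\rangle$ denote integration against
\[
\prod_bt_b^{a_2-1}(1-t_b)^{a_1}\e^{-yt_b}\prod_{b<b'}(t_b-t_{b'})^{2\kappa}
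\]
over $(1,\infty)^{k_1}\times(0,\infty)^{k_2}$, averaged over permutations of the variables. Set
\[
Y_q=\Big\langle\prod_{b\le q}t_b\prod_{b>q}(1-t_b)\Big\rangle,\qquad
U_q=\Big\langle\prod_{b\le q+1}t_b\prod_{b>q}(1-t_b)\Big\rangle .
\]
The substitutions $t=1+u/y$ and $t=v/y$ show that $Y_d$ is a nonzero constant times a power of $y$ times $\e^{-k_1y}\sum_jB_jy^{-j}$.

Differentiation gives $Y_q'+qY_q=qU_{q-1}-(d-q)U_q$. Integrating by parts in $t_{q+1}$, and symmetrizing the terms $1/(t_{q+1}-t_b)$, gives
\[
yU_q=\mathsf a_qY_q-\mathsf b_qY_{q+1},\qquad \mathsf a_q=a_2+\kappa(d-1-q),\quad\mathsf b_q=a_1+1+\kappa q .
\]
Hence, for $0\le q\le d$,
\[
y(Y_q'+qY_q)=q\,\mathsf a_{q-1}Y_{q-1}-\big(q\,\mathsf b_{q-1}+(d-q)\mathsf a_q\big)Y_q+(d-q)\,\mathsf b_qY_{q+1}.
\]
The leading matrix has distinct eigenvalues. For arbitrary $(a_1,a_2,\kappa)$ there is thus, up to scale, one formal solution with exponential factor $\e^{-k_1y}$. Divide its last component by the leading term of that component. When no $\mathsf a_q$ vanishes, the resulting coefficients are rational in $(a_1,a_2,\kappa)$. They equal $B_j$ at positive integers, and hence identically.

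The exchange $w_2\leftrightarrow w_3$ fixes $k_1$ and $k_2$, and sends $(\mathsf a_q,\mathsf b_q)$ to $(-\mathsf b_q,-\mathsf a_q)$. It preserves the products of opposite off-diagonal entries. It adds the same constant to every diagonal entry, because $\mathsf a_q+\mathsf b_q$ does not depend on $q$. For generic parameters, the solution therefore changes only by a constant diagonal matrix and a power of $y$. So $B_j$ is invariant for all positive integers $k_1,k_2$, and by polynomiality for all $\kk$.
\end{proof}

Put $\xi=1-\e^\zeta$ and $F(\zeta)=\xi^{\mu-1}\Phi_\mu(\xi;\kk)$. At admissible points, the previous subsection continues $F$ to the half-plane $\operatorname{Re}\zeta<\log\delta$, with
\[
F(\zeta+2\pi\imath)-F(\zeta)=-2\pi\imath\,\e^{\imath\pi\nu}\,S_0\,\e^{\nu\zeta}\,\Phi_{\nu+1}(-\e^\zeta;\kk^+).
\]
By Lemma~\ref{lem:ext}, $F$ continues to this half-plane for all parameters and is entire in them. Solving for $S_0$ at a fixed $\zeta$ extends $S_0$ meromorphically to $\CC^5$.

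Passing to $\kk^+$ subtracts $\kappa$ from every $w_s$, and $\gamma$ is symmetric in the $w_s$. By Lemma~\ref{lem:sym}, $S_0$ is therefore symmetric. On the other hand,
\[
S_0\prod_s\Gamma(w_s)=\Gamma(\kappa)\,\Gamma(w_3)\Gamma(w_4)\,D
\]
does not depend on $(w_1,w_2,\mu)$ at admissible points, and hence anywhere. A symmetric function with this property is constant.

To find the constant, let $k_1=\bar n_1\to0$, with $k_2$ and a generic $\mu$ fixed. Then $M_1\to0$, so the mass of $u'$ tends to $0$ in probability. Thus $\psi_0\to1$ uniformly near $[0,1]$, and $A_1\to\kappa-1$. By~\eqref{eq:sing},
\[
D=I_0[\psi_0]/\Gamma(-\nu)\longrightarrow1/\Gamma(1-\kappa).
\]
Since $w_3,w_4\to1-\kappa$, the constant is $\Gamma(\kappa)\Gamma(1-\kappa)=\pi/\sin\pi\kappa$. Hence $S_0=S$.

Finally, multiply~\eqref{eq:main} by $\sin\pi(\mu-\gamma)$. By Theorem~\ref{thm:1}, the product is holomorphic on the slit disc and entire in $(\kk,\mu)$. It extends to the full disc at admissible points. Lemma~\ref{lem:ext} completes the proof of Theorem~\ref{thm:2}.

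For Corollary~\ref{cor}, choose $\mu$ such that neither $\mu-\gamma(\kk)$ nor $\mu-\gamma(\tilde\kk)$ is an integer. In Cauchy's formula for $B_j/\Gamma(\mu+j)$, enlarge the contour to a circle of radius slightly above $1$, with loops around the two cuts. Near $\xi=1$, the singular part of $\xi^{\mu-1}\Phi_\mu$ is $S\sum_hB_h(\kk^+)\Gamma(-\nu-h)(1-\xi)^{\nu+h}$. For large $j$, the loop around $[1,\infty)$ gives
\[
\frac{\Gamma(-\nu-h)}{2\pi\imath}\int\xi^{-j-\mu}(1-\xi)^{\nu+h}\,\dd\xi=\frac{\Gamma(j+\gamma-h)}{\Gamma(j+\mu)} .
\]
Truncating the loop costs an exponentially small error. Keeping the loop at distance $1/j$ from the cut bounds the remainder by the size of the integral with $h=H$. The point $\xi=-1$ is handled by~\eqref{eq:refl}. This proves~\eqref{eq:large}. If one of the two constants is nonzero, then~\eqref{eq:main} exhibits a branch point on the unit circle, because $B_0=1$. The radius of convergence does not depend on $\mu$, which proves the last assertion.

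\subsection{Conformal Blocks}

It remains to verify Proposition~\ref{prop:cft}, which was not used above. In the free-field realization~\cite[Sec.~2.3]{NN}, identify the module generated by $|\Lambda'\rangle$ with $\PP$. The vector $|\Lambda'\rangle$ becomes $1$, and the $r$th creation operator becomes $-\sqrt{2\kappa}\,p_r$. The Virasoro generators are then $L_{-q}=\LL_q$ for $q\ge1$ and $L_0=\LL_0+\Delta_2$, in the dimensions $(k_2,n_2)$. Pairing with $\langle\Delta_2|$ is therefore the functional $\ell_2$.

Let $k_1$ be a positive integer, let $a_1>0$, and let $a_0=2\kappa-2-A_1-A_2>0$. In our normalization, \cite[Prop.~2.2]{NN} states that $V(z)|\Lambda\rangle$ is, up to a constant, the asymptotic expansion as $z\downarrow0$ of
\[
z^{\frac{a_0a_1}{2\kappa}}\e^{-\frac{a_1}{2\kappa z}}\int_{(0,z)^{k_1}}\prod_{b<b'}|t_b-t_{b'}|^{2\kappa}\prod_b(z-t_b)^{a_1}t_b^{a_0}\e^{-1/t_b}\,\exp\Big(-\sum_r\frac{p_r}r\Big(a_1z^r+2\kappa\sum_bt_b^r\Big)\Big)\dd t .
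\]
Substitute $t_b=z/(1+zu_b)$. The expansion becomes a constant times the prefactor in~\eqref{eq:cft} times $\ell_1[G(zu,zv)]$, where $p_r=p_r(v)$. Applying $\ell_2$ gives~\eqref{eq:cft} for these parameters. The coefficients of the block are polynomials in $A_1,A_2,\Delta_1,\Delta_2$~\cite{Nag15}, so the identity holds for all $\kk$.

\section{Numerical Examples}\label{sec:num}

The following cases can be evaluated exactly and give independent checks.

\emph{Complex data with $K=2$.} The formula $B_1=A_2M_1-A_1M_2$ gives $B_1(\kk_1)=-2(N-1)$ and $B_1(\kk_2)=3(N-2)$. These equal the ratios $c_{1,N-1}/c_{1,N}$ and $c_{2,2N-5}/c_{2,2N-4}$ of the closed forms in~\cite{Wei}.

\emph{Real data with $K=2$ and $N=4$.} The first row is $(1,-\frac32,0,\dots)$. Formula~\eqref{eq:sle} gives $f_X(x)=3(x-1)\sqrt{x(2-x)}$, which integrates to one. The second row is infinite, and direct integration gives
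\[
B_j(\kk_2)=(-1)^j(j+1)\big(-\tfrac12\big)_j=\frac{(-1)^j}{\Gamma(-\frac12)}\Big(\Gamma\big(j+\tfrac12\big)+\tfrac32\,\Gamma\big(j-\tfrac12\big)\Big).
\]
This agrees with~\eqref{eq:large}, since $S(\kk_2)=0$, $S(\tilde\kk_2)=1/\Gamma(-\frac12)$ and $\gamma(\tilde\kk_2)=\frac12$. The first row can be read off from the second.

\emph{Two singularities.} Let $\kk=(1,1/\kappa;1,1/\kappa)$ with $\kappa\ne\frac12$. Then $G=(1+u-v)^{2\kappa}$, with $u$ and $v$ independent standard exponentials. Hence
\[
B_j=\frac{1+(-1)^j}2\,\frac{\Gamma(j-2\kappa)}{\Gamma(-2\kappa)} .
\]
Here $w=(\kappa,1,-\kappa,1-2\kappa)$, so $\gamma=-2\kappa$ and $S=1/(2\Gamma(-2\kappa))$. The neighbouring rows are $(1,0,0,\dots)$, and~\eqref{eq:large} holds with no error term.

\section{Conclusions}\label{sec:conc}

The pieces of the SLE density extend to all complex dimensions. For $0<\kappa\le1$ they converge up to the adjacent knots and continue to the cut plane. For $0<\kappa<1$ their singular parts at those knots are explicit multiples of the adjacent pieces. Equivalently, we have determined the Borel singularities at $\xi=\pm1$ of the rank-one irregular conformal block for every real $c<1$.

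Theorem~\ref{thm:2} does not cover $\kappa=1$, where the factor $1/\sin\pi\kappa$ has a pole. We have not described the more distant singularities, and we have not proved the growth bound at infinity that Borel summability would require.

\end{document}
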